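# When Does the Chirp Periodogram Agree with Least Squares? An Exact Criterion in Presence of Light or Heavy Tailed Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The approximate least squares estimators of a chirp signal maximize a periodogram like function, and are generally taken to be asymptotically equivalent to the least squares estimators. In this paper we ask for which chirps this is true. We show that the difference of the two estimators is asymptotically non-random, and we obtain a necessary and sufficient Diophantine condition for equivalence. When the condition fails, none of the four normalized parameter estimates has a limiting distribution. For errors with finite variance, equivalence holds only if the frequency rate is a rational multiple of $\pi$. For symmetric $\alpha$-stable errors with $1<\alpha<2$, it holds for almost every chirp, and we find the Hausdorff dimension of the exceptions at every fixed frequency and every fixed frequency rate. We also determine exactly how many repeated periodogram maximizations restore equivalence, and extend that criterion to several components.

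## 1. Introduction

We consider the multicomponent chirp model
$$
y(t)=\sum_{j=1}^p\Big(A_j^0\cos(\theta_{1j}^0t+\theta_{2j}^0t^2)+B_j^0\sin(\theta_{1j}^0t+\theta_{2j}^0t^2)\Big)+\varepsilon(t),\qquad t=1,\dots,n. \tag{1}
$$
The number $p$ is known. The unknowns are the amplitudes $A_j^0,B_j^0$ and the pairs $\theta_j^0=(\theta_{1j}^0,\theta_{2j}^0)$ of frequencies and frequency rates.

For a sinusoid, maximizing the periodogram is asymptotically as good as least squares; see Walker [14]. The corresponding estimator for a chirp is called the approximate least squares estimator (ALSE). Its equivalence to the least squares estimator (LSE) is asserted by Grover, Kundu and Mitra [5, Theorem 3] for errors with finite variance, and by Nandi and Kundu [11, Theorem 3.2] for stable errors. The argument needs the sums
$$
S_n(\omega)=\sum_{t=1}^n\mathrm e(\omega_1t+\omega_2t^2),\qquad \mathrm e(u)=\exp(2\pi iu),
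$$
to be $o(\sqrt n)$ outside a countable set of $\omega$; see [11, Lemma 8]. This is false. Lower bounds of order $\sqrt n$ go back to Hardy and Littlewood [6], and Fedotov and Klopp [3] showed that $S_n/\sqrt n$ is unbounded for almost every $\omega$.

The aim of this paper is to decide, for each individual chirp, whether the two estimators are equivalent. The answer depends on the tail of the errors and on the arithmetic of the chirp together. The finite variance assertion turns out to be false for almost every chirp. The stable assertion is true for almost every chirp, but false on a set of positive dimension. Thus the equivalence is essentially a heavy tail phenomenon.

The link between large values of $S_n$ and rational approximation is classical; see Fiedler, Jurkat and Körner [4] and Vaughan [13]. The closest recent work is by Baker, Chen and Shparlinski [1]. They found the dimension of the planar set where $|S_n|\ge n^\rho$ infinitely often, and of its section $\omega_1=0$, and they asked about other sections [1, Question 2.6]. Our problem requires lower bounds for real parts of weighted sums, at every $\omega$ and down to the endpoint $\rho=1/2$. We prove such bounds, and we treat all sections parallel to the axes.

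Recall that a symmetric $\alpha$-stable ($S\alpha S$) variable with scale $\sigma$ has characteristic function $\exp(-\sigma^\alpha|u|^\alpha)$. We use the following assumptions.

**Assumption 1.** The errors are i.i.d. with mean zero, and $E|\varepsilon(t)|^{1+\delta}<\infty$ for some $\delta>0$.

**Assumption 2.** The errors are i.i.d. Either they are $S\alpha S$ with $1<\alpha<2$, or they have mean zero and variance $\sigma^2\in(0,\infty)$, in which case we put $\alpha=2$. We write $\alpha'=\alpha/(\alpha-1)$.

**Assumption 3.** For each $j$, $\theta_j^0\in(0,\pi)^2$ and $0\ne(A_j^0,B_j^0)\in(-M,M)^2$. The set
$$
\Omega=\{(\theta_j^0+\theta_l^0)/2\pi:j\le l\}\cup\{(\theta_j^0-\theta_l^0)/2\pi:j<l\}
$$
contains no point of $\mathbb Q^2$.

Assumption 2 implies Assumption 1. For $p=1$, the condition on $\Omega$ excludes only countably many $\theta^0$.

We write $S_n^*=\max_{m\le n}|S_m|$, and $\|x\|$ for the distance from $x$ to $\mathbb Z$. The irrationality exponent $\mu(x)$ is the supremum of those $m$ for which $\|qx\|\le q^{1-m}$ holds for infinitely many $q$. With this convention $\mu(x)=\infty$ for rational $x$. The notation $X\ll Y$ means $X=O(Y)$.

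Section 2 defines the estimators for a single chirp and expands their difference. Section 3 gives the criterion and measures the exceptional set. Section 4 treats several components, Section 5 compares the theory with published simulations, and Section 6 concludes. The proofs for the single chirp model are in Appendices A to C.

## 2. The Estimators for the Single Chirp Model

Let $p=1$ and drop the component index. For $\xi=(A,B,\theta_1,\theta_2)^T$ put
$$
\phi_\theta(t)=\theta_1t+\theta_2t^2,\qquad g_\xi(t)=(A-iB)e^{i\phi_\theta(t)},
$$
so that $y=\operatorname{Re}g_{\xi^0}+\varepsilon$. The LSE $\hat\xi$ minimizes $\sum_t(y(t)-\operatorname{Re}g_\xi(t))^2$ over $[-M,M]^2\times[0,\pi]^2$. The ALSE $\tilde\xi$ is obtained by maximizing
$$
I(\theta)=\frac2n\Big|\sum_{t=1}^ny(t)e^{-i\phi_\theta(t)}\Big|^2
$$
over $[0,\pi]^2$ and setting $\tilde A-i\tilde B=\frac2n\sum_t y(t)e^{-i\phi_{\tilde\theta}(t)}$.

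Equivalently, $\tilde\xi$ minimizes $\sum_t|2y(t)-g_\xi(t)|^2$. Since $2y=g_{\xi^0}+\bar g_{\xi^0}+2\varepsilon$, the ALSE treats the mirror image $\bar g_{\xi^0}$ as noise. One may therefore subtract the estimated image and repeat. Put $\tilde\xi^{(1)}=\tilde\xi$, and let the *$k$-pass ALSE* $\tilde\xi^{(k)}$ minimize
$$
\sum_{t=1}^n\big|2y(t)-\bar g_{\tilde\xi^{(k-1)}}(t)-g_\xi(t)\big|^2 \tag{2}
$$
over $\mathbb R^2\times[0,\pi]^2$. Each pass is one periodogram maximization. Subtraction schemes of this kind are known for sinusoids; see Li and Stoica [9] and Ye, Sun and Aboutanios [15].

Because $t+t^2$ is even, the point $\xi^*=(A,-B,\pi-\theta_1,\pi-\theta_2)^T$ satisfies $g_{\xi^*}=\bar g_\xi$. The data cannot distinguish $\xi$ from $\xi^*$, and the recursion (2) commutes with $*$. Of the two versions of each estimate, we always take the one nearer to $\xi^0$.

Let $c=A^0-iB^0$, $\omega=\theta^0/\pi$ and $z_t=\mathrm e(\omega_1t+\omega_2t^2)$. Put $\tau_n=S_n^*(\omega)/n$, which tends to zero by Weyl's theorem. Define
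$$
\mathbf D_n=\operatorname{diag}(1,1,n,n^2),\qquad \mathbf a=(A^0,B^0,0,0)^T,\qquad h(u)=(1,-i,icu,icu^2)^T,
$$
$$
\Gamma=\operatorname{Re}\int_0^1h\bar h^T\,du,\qquad H_n=\frac1n\operatorname{Re}\sum_{t=1}^nz_t\,h(t/n)h(t/n)^T,\qquad K_n=\Gamma^{-1}H_n .
$$
The positive definite matrix $\Gamma$ is the usual limiting Hessian, as in [5, 11].

**Theorem 2.1.** *Under Assumptions 1 and 3, for each fixed $k\ge1$,*
$$
\mathbf D_n(\tilde\xi^{(k)}-\hat\xi)=-(-K_n)^k\mathbf a+o(\tau_n^k)\qquad\text{a.s.} \tag{3}
$$
*If Assumption 2 also holds, then $n^{1/\alpha'}\mathbf D_n(\hat\xi-\xi^0)$ converges in distribution to a vector $Z$. It is $S\alpha S$ for $\alpha<2$, and $N(0,2\sigma^2\Gamma^{-1})$ for $\alpha=2$.*

The limit law of the LSE is known [5, 11] and is included for completeness. The new statement is (3), whose leading term does not involve the errors. For $k=1$ this term is
$$
K_n\mathbf a=\frac1n\operatorname{Re}\sum_{t=1}^nc\,w(t/n)z_t,\qquad w=\Gamma^{-1}h. \tag{4}
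$$
Inverting $\Gamma$ gives
$$
w(u)=\begin{pmatrix}1\\-i\\0\\0\end{pmatrix}+\frac{ic}{|c|^2}\begin{pmatrix}B^0(8-36u+30u^2)\\-A^0(8-36u+30u^2)\\-36+192u-180u^2\\30-180u+180u^2\end{pmatrix}. \tag{5}
$$
No coordinate of $w(1)$ vanishes. This is clear for the last two, while $\operatorname{Re}w_1(1)\ge1$ and $\operatorname{Im}w_2(1)\le-1$.

## 3. Equivalence of LSEs and ALSEs for the Single Chirp Model

Call an integer triple $(q,a,b)$ *admissible* if $q\ge1$, $\gcd(a,q)=1$, and $b\equiv q/2\pmod 2$ whenever $q$ is even. For $\kappa\ge2$ define
$$
E_\kappa=\Big\{\omega\in\mathbb R^2:\ \liminf_{q\to\infty}\Big(q^{\kappa/2}\Big|\omega_1-\frac bq\Big|+q^{\kappa}\Big|\omega_2-\frac aq\Big|\Big)<\infty\Big\},
$$
where the lower limit runs over admissible triples. No point with rational $\omega_2$ belongs to $E_\kappa$. By Dirichlet's theorem,
$$
E_2=\{\omega:\omega_2\notin\mathbb Q\}.
$$

**Theorem 3.1.** *Let Assumptions 2 and 3 hold.*

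*(a) If $\theta^0/\pi\notin E_{\alpha'}$, then $n^{1/\alpha'}\mathbf D_n(\tilde\xi-\hat\xi)\to0$ a.s. Hence the ALSE has the same limiting distribution as the LSE.*

*(b) If $\theta^0/\pi\in E_{\alpha'}$, then none of the four coordinates of $n^{1/\alpha'}\mathbf D_n(\tilde\xi-\xi^0)$ converges in distribution.*

*In particular, for errors with finite variance, (a) occurs if and only if $\theta_2^0/\pi$ is rational.*

The same family of sets determines the number of passes needed.

**Theorem 3.2.** *Let Assumptions 2 and 3 hold, and let $k\ge1$. If $\theta^0/\pi\notin E_{k\alpha'}$, then $n^{1/\alpha'}\mathbf D_n(\tilde\xi^{(k)}-\hat\xi)\to0$ a.s. Otherwise $n^{1/\alpha'}\mathbf D_n(\tilde\xi^{(k)}-\xi^0)$ does not converge in distribution to $Z$.*

We next measure $E_\kappa$. In Appendix B we show that, for $\omega\notin\mathbb Q^2$,
$$
\omega\notin E_\kappa\iff S_n(\omega)=o(n^{1-1/\kappa}). \tag{6}
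$$
By [1, Theorem 2.1], for $1/2<\rho<1$ the set where $|S_n|\ge n^\rho$ infinitely often has Hausdorff dimension $\min(7/2-3\rho,\,6-6\rho)$. This is continuous in $\rho$, so (6) gives
$$
\dim E_\kappa=\min(1/2+3/\kappa,\ 6/\kappa)<2\qquad(\kappa>2).
$$
The next theorem describes what happens when one of the two parameters is fixed.

**Theorem 3.3.** *Let $\kappa>2$.*

*(a) Fix an irrational $\omega_2$. The set $\{\omega_1:\omega\in E_\kappa\}$ is non-empty if and only if $\liminf_q q^{\kappa-1}\|q\omega_2\|<\infty$. Its dimension is then $2/\kappa$.*

*(b) Fix any $\omega_1$. The set $\{\omega_2:\omega\in E_\kappa\}$ is non-empty if and only if $\liminf_q q^{\kappa/2-1}\|q\omega_1\|<\infty$. Its dimension is then*
$$
\max\Big\{\frac3\kappa-\frac12,\ \frac2\kappa-\frac1{2\mu(\omega_1)}\Big\}.
$$

**Remark 1.** Almost every number has irrationality exponent 2. So at almost every frequency, the rates for which the ALSE fails form a set of dimension $5/2-3/\alpha$ when $4/3\le\alpha\le2$. This equals $1/4$ at $\alpha=4/3$, and the set is empty for $\alpha<4/3$.

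**Remark 2.** Suppose the variance is finite. For almost every rate, two passes suffice at every frequency. For almost every frequency, three passes suffice at every rate, but two do not. No fixed number of passes suffices for all chirps.

The last theorem of this section gives the typical size of the loss under finite variance.

**Theorem 3.4.** *Let Assumptions 2 and 3 hold with $\alpha=2$, and put $\delta_n=\sqrt n\,\mathbf D_n(\tilde\xi-\hat\xi)$. For Lebesgue almost every $\theta^0$,*
$$
\frac1{\log m}\sum_{n\le m}\frac{\delta_n\delta_n^T}{n}\longrightarrow\frac{|c|^2}2\,\Gamma^{-1}\qquad\text{a.s.}
$$

The limiting covariance of the LSE is $2\sigma^2\Gamma^{-1}$. On logarithmic average, therefore, the mirror image acts as extra noise of variance $|c|^2/4$. The root mean square discrepancies in the frequency and the rate are
$$
\sqrt{96}\,n^{-3/2}\quad\text{and}\quad\sqrt{90}\,n^{-5/2}, \tag{7}
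$$
however high the signal to noise ratio may be.

## 4. Equivalence for the Multiple Chirp Model

For $p\ge2$ the periodogram is maximized locally, as in [11]. To make this precise, fix $r>0$. In this section all criteria, including least squares, are optimized over the region $|\mathbf D_n(\xi_j-\xi_j^0)|\le r$, $j=1,\dots,p$.

Let $g_l'$ denote the $l$-th fitted component from pass $k-1$, with $g_l'=0$ when $k=1$. Then $\tilde\xi_j^{(k)}$ minimizes
$$
\sum_{t=1}^n\Big|2y-\bar g_j'-\sum_{l\ne j}(g_l'+\bar g_l')-g_{\xi_j}\Big|^2 .
$$
The first pass gives the local periodogram estimators.

**Theorem 4.1.** *Let Assumptions 2 and 3 hold, and let $\Delta_n$ be the vector with blocks $n^{1/\alpha'}\mathbf D_n(\tilde\xi_j^{(k)}-\hat\xi_j)$, $j=1,\dots,p$.*

*(a) If $\Omega\cap E_{k\alpha'}=\emptyset$, then $\Delta_n\to0$ a.s., whatever the amplitudes.*

*(b) Otherwise, $\Delta_n$ does not tend to zero in probability, for any amplitude vector outside a certain proper linear subspace of $\mathbb R^{2p}$.*

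**Proof.** We use the local coordinates and the functions $f$ from the proof of Theorem 2.1, with a subscript for each component. Put $\tau_n=\max_{\omega\in\Omega}S_n^*(\omega)/n$, so that $\tau_n\to0$.

Divide each criterion by $n$ and subtract its value at the true parameter. By Lemma 3 and partial summation, the criterion for component $j$ converges a.s., uniformly on the region, to $\int_0^1|f_j(v_j,u)-c_j|^2du$. The least squares criterion converges to half the sum of these integrals. Each integral vanishes only at $v_j=0$. Hence all the estimators tend to zero in local coordinates, and eventually satisfy their estimating equations.

These equations have the form (12), where $U_n$ and $V_n$ now have blocks
$$
\frac1n\operatorname{Re}\sum_t\nabla g_j\,(2y-\bar g_j),\qquad \frac1n\operatorname{Re}\sum_t\nabla g_j\Big(\sum_lg_l'+\sum_{l\ne j}\bar g_l'\Big).
$$
Every term of $V_n$ is a smooth weight summed against $\mathrm e(\pm(\omega_1t+\omega_2t^2))$ for some $\omega\in\Omega$. The estimates following (12) therefore hold unchanged. They give (3) with $\Gamma=\operatorname{diag}(\Gamma_1,\dots,\Gamma_p)$, with $\mathbf a$ the stacked amplitude vector, and with $H_n$ the symmetric matrix whose $(j,l)$ block is
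$$
\frac1n\operatorname{Re}\sum_t\Big(e^{i\phi_{\theta_j^0+\theta_l^0}(t)}h_jh_l^T+1_{\{j\ne l\}}\,e^{i\phi_{\theta_j^0-\theta_l^0}(t)}h_j\bar h_l^T\Big).
$$
Here $h_j$ and $h_l$ are evaluated at $t/n$. Part (a) now follows from (6).

For (b), write $W_n(\theta)=S_n(\theta/2\pi)/n$. The first two entries of block $j$ of $H_n\mathbf a$ are the real and imaginary parts of
$$
\sum_lc_lW_n(\theta_j^0+\theta_l^0)+\sum_{l\ne j}\bar c_lW_n(\theta_j^0-\theta_l^0). \tag{8}
$$
As in the proof of Theorem 3.2, choose a sequence of $n$ with $\max_\Omega|S_n|=n\tau_n$ and $\tau_n^k\gg n^{-1/\alpha'}$. Pass to a subsequence on which all coefficients in (8), divided by $\tau_n$, converge. At least one limit has modulus one.

The limits define a real linear map of $(c_1,\dots,c_p)$. This map is non-zero, because a complex linear map and a conjugate linear map cannot cancel. For amplitudes outside its kernel we have $|H_n\mathbf a|\gg\tau_n$. Then (15) and (3) give $\liminf|\Delta_n|>0$ a.s. along the subsequence. ∎

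## 5. Numerical Comparison

We ran no new simulations, since the effect is visible in those already published. Nandi and Kundu [11, Tables 1–3] take $A^0=B^0=2.5$ and $\theta^0=(1.5,0.1)$. The table shows their mean absolute deviations for $\alpha=1.9$ and $\sigma=0.1$, next to the typical sizes (7).

| $n$ | $\theta_1$: LSE | $\theta_1$: ALSE | (7) | $\theta_2$: LSE | $\theta_2$: ALSE | (7) |
|---|---|---|---|---|---|---|
| 250 | 8.0e-5 | 4.3e-3 | 2.5e-3 | 4.0e-7 | 1.4e-5 | 9.6e-6 |
| 500 | 2.6e-5 | 1.1e-3 | 8.8e-4 | 6.8e-8 | 2.5e-6 | 1.7e-6 |
| 1000 | 6.9e-6 | 1.8e-4 | 3.1e-4 | 9.4e-9 | 2.1e-7 | 3.0e-7 |

We note the following points, none of which is used in the proofs.

1. The deviations of the ALSE exceed those of the LSE by a factor of more than 20. All of them are within a factor of two of (7).

2. For these parameters, (4) predicts the frequency discrepancy
$$n^{-2}\sum_{t\le n}\big(-36+192t/n-180t^2/n^2\big)\cos(3t+0.2t^2).$$
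At $n=250$, a stationary phase approximation of this sum gives about $-4\times10^{-3}$. The reported averages differ by $1.49574-1.50002\approx-4.3\times10^{-3}$.

3. A rate that is rational in radians, such as $0.1$, has $\mu(\omega_2)=\mu(\pi)$. Since $\pi$ is irrational, one pass fails under finite variance. The bound $\mu(\pi)<7.11$ of Zeilberger and Zudilin [16] shows that four passes always suffice, and that one suffices for $\alpha\le1.16$. The equality $\mu(\pi)=2$, stated in the recent preprint [12], would make one pass sufficient for every $\alpha<2$.

## 6. Concluding Remarks

We have shown that the ALSE and the LSE of a chirp differ, to first order, by a weighted quadratic exponential sum. Whether the errors hide this sum is decided exactly by the set $E_{\alpha'}$, and $k$ passes replace $\alpha'$ by $k\alpha'$.

For one component, the results concern the global optimizers and cover every interior $\theta^0\notin\pi\mathbb Q^2$. For several components we have treated local optimizers only, and we have not determined what happens on the exceptional subspace in Theorem 4.1. Periodograms with a taper vanishing at the end of the sample are also not covered, since Lemma 7 requires a weight that is non-zero there.

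## Appendix A

This appendix proves Theorem 2.1. For $\gcd(a,q)=1$ let $G=\sum_{t=1}^q\mathrm e((bt+at^2)/q)$. Expanding $|G|^2$ shows that $G\ne0$ exactly when $(q,a,b)$ is admissible. In that case $|G|^2=q$ for odd $q$, and $|G|^2=2q$ for even $q$.

We use the classical bound for incomplete Gauss sums [6, 4], which holds with an absolute constant whenever $\gcd(a,q)=1$:
$$
\max_{m\le q}\Big|\sum_{t=1}^m\mathrm e\big((bt+at^2)/q\big)\Big|\ll\sqrt q. \tag{9}
$$
Given a triple, we always write $\gamma=\omega_1-b/q$ and $\beta=\omega_2-a/q$. The first two lemmas are standard (compare [4] and [13, Theorem 8]), and we prove the forms we need.

**Lemma 1.** *If $\gcd(a,q)=1$, $|\gamma|\le1/(2q)$ and $n|\beta|\le1/(8q)$, then*
$$
S_n(\omega)=\frac Gq\int_0^n\mathrm e(\gamma u+\beta u^2)\,du+O\big(\sqrt q\,(1+n|\beta|^{1/2})\big).
$$

**Proof of Lemma 1.** Put $R(u)=\sum_{1\le t\le u}\mathrm e((bt+at^2)/q)-uG/q$. This function has period $q$, vanishes at multiples of $q$, and is $O(\sqrt q)$ by (9). The error to be bounded is $\int_{(0,n]}\mathrm e(\gamma u+\beta u^2)\,dR(u)$.

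We first show that for $|\lambda|\le3/(4q)$, the integral of $\mathrm e(\lambda u)\,dR(u)$ over any interval is $O(\sqrt q)$. By integration by parts, an interval of length at most $q$ contributes $O(\sqrt q)$. The period $(jq,(j+1)q]$ contributes $\mathrm e(\lambda jq)$ times a fixed number of size $O(|\lambda|q^{3/2})$. For $\lambda\neq0$ the geometric sum over $j$ is $O(1/(|\lambda|q))$, which proves the claim.

Now cut $(0,n]$ into at most $1+n|\beta|^{1/2}$ intervals of length at most $|\beta|^{-1/2}$. On the interval starting at $m$, the phase is $(\gamma+2\beta m)u+\beta(u-m)^2$ plus a constant. Here $|\gamma+2\beta m|\le3/(4q)$, and $\mathrm e(\beta(u-m)^2)$ has variation at most $2\pi$. So each interval contributes $O(\sqrt q)$. ∎

**Lemma 2.** *There is an absolute constant $C$ such that, whenever $|S_n(\omega)|\ge C\sqrt n$, some admissible triple satisfies*
$$
q\ll\frac{n^2}{|S_n|^2},\qquad|\gamma|+|\beta|^{1/2}\ll\frac n{q|S_n|^2}.
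$$

**Proof of Lemma 2.** By Dirichlet's theorem choose a reduced $a/q$ with $q\le8n$ and $|\beta|\le1/(8nq)$. Let $b$ be an integer nearest to $q\omega_1$. The error in Lemma 1 is then $O(\sqrt n)$. If $C$ is large, it follows that $G\ne0$ and that the modulus $J$ of the integral satisfies $J\gg\sqrt q\,|S_n|$. Since $J\le n$, the first bound follows.

The second derivative test gives $|\beta|^{1/2}\ll1/J\le n/J^2$. If $|\gamma|>4n|\beta|$, the first derivative test gives $|\gamma|\ll1/J\le n/J^2$. Otherwise $|\gamma|\le4n|\beta|\ll n/J^2$. ∎

**Lemma 3** (compare [11, Lemma 2]). *Under Assumption 1, $\sup_\theta|n^{-1}\sum_{t\le n}\varepsilon(t)e^{i\phi_\theta(t)}|\to0$ a.s.*

**Proof of Lemma 3.** Given $\eta>0$, write $\varepsilon(t)$ as a bounded centred variable plus a remainder with mean absolute value at most $\eta$. By the strong law, the remainder contributes at most $\eta$ in the limit. For the bounded part, apply Hoeffding's inequality on a grid of mesh $n^{-3}$ in $[0,2\pi]^2$, and then the Borel–Cantelli lemma. Passing from the grid to all $\theta$ costs $O(1/n)$. ∎

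**Lemma 4.** *Under Assumptions 1 and 3, $\mathbf D_n(\hat\xi-\xi^0)\to0$ and $\mathbf D_n(\tilde\xi^{(k)}-\xi^0)\to0$ a.s.*

**Proof of Lemma 4.** Let $W_n(\theta)=n^{-1}\sum_te^{i\phi_\theta(t)}$, and let $\vartheta_n$ be a bounded sequence. If $|W_n(\vartheta_n)|$ stays away from zero along a subsequence, Lemma 2 applied to $\vartheta_n/2\pi$ gives triples with $q$, $n\gamma$ and $n^2\beta$ bounded. Every limit point of that subsequence then lies in $\pi\mathbb Q^2$. Since $\theta^0\notin\pi\mathbb Q^2$, every sequence $\theta_n\in[0,\pi]^2$ satisfies
$$
\liminf|W_n(\theta_n-\theta^0)|>0\ \Longrightarrow\ W_n(\theta_n+\theta^0)\to0\ \text{ and }\ W_n(2\theta_n)\to0. \tag{10}
$$

Suppose next that $|W_n(\vartheta_n)|\to1$. By Lemma 1,
$$
\frac{|G|}q\,\Big|\int_0^1\mathrm e(n\gamma u+n^2\beta u^2)\,du\Big|\to1.
$$
This forces $q\le2$ eventually, and $n\gamma\to0$, $n^2\beta\to0$. Now $\theta_n-\theta^0$ lies in a compact subset of $(-\pi,\pi)^2$, where the only point of $\pi\mathbb Z^2$ is the origin. Hence
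$$
|W_n(\theta_n-\theta^0)|\to1\ \Longrightarrow\ n(\theta_{n1}-\theta_1^0)\to0\ \text{ and }\ n^2(\theta_{n2}-\theta_2^0)\to0. \tag{11}
$$
In that case $W_n(\theta_n-\theta^0)\to1$.

We work on the event of Lemma 3. The map $*$ interchanges $|W_n(\theta-\theta^0)|$ and $|W_n(\theta+\theta^0)|$. For the LSE and the first pass, take the version for which the former is the larger. We show that this version converges to $\xi^0$, so that it is eventually the nearer one.

For the LSE, comparison with $\xi^0$ and Lemma 3 give $n^{-1}\sum_t(\operatorname{Re}g_{\hat\xi}-\operatorname{Re}g_{\xi^0})^2\to0$. Also $n^{-1}\sum_t(\operatorname{Re}g_{\xi^0})^2\to|c|^2/2$. With $\hat c=\hat A-i\hat B$, it follows that
$$
\operatorname{Re}\big(\hat c\bar c\,W_n(\hat\theta-\theta^0)+\hat cc\,W_n(\hat\theta+\theta^0)\big)\to|c|^2,\qquad|\hat c|^2+\operatorname{Re}\big(\hat c^2W_n(2\hat\theta)\big)\to|c|^2.
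$$
Since $\hat c$ is bounded, (10) applies. Thus $|\hat c|\to|c|$ and $|W_n(\hat\theta-\theta^0)|\to1$. Now (11) applies, and the first relation gives $\hat c\to c$.

Pass $k$ maximizes the modulus of $n^{-1}\sum_t(2y-\bar g_{\tilde\xi^{(k-1)}})e^{-i\phi_\theta}$, with nothing subtracted when $k=1$. The value at the maximizer is the estimate of $c$. For $k=1$ this function equals
$$
cW_n(\theta^0-\theta)+\bar cW_n(-\theta^0-\theta)+o(1)
$$
uniformly in $\theta$, and it tends to $c$ at $\theta^0$. By (10), the second term tends to zero at the maximizer. For $k\ge2$, the induction hypothesis absorbs the second term into the $o(1)$. In both cases $|W_n(\tilde\theta^{(k)}-\theta^0)|\to1$, and (11) completes the proof. ∎

**Proof of Theorem 2.1.** Use the local coordinates $v=\mathbf D_n(\xi-\xi^0)$, and write $g_v$ for $g_\xi$. Then
$$
g_v(t)=e^{i\phi_{\theta^0}(t)}f(v,t/n),\qquad f(v,u)=(c+v_1-iv_2)e^{i(v_3u+v_4u^2)},
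$$
and $\nabla f(0,u)=h(u)$, where $\nabla$ acts on $v$. Define
$$
U_n(v)=\frac1n\operatorname{Re}\sum_t\nabla g_v\,(2y-\bar g_v),\qquad V_n(v,v')=\frac1n\operatorname{Re}\sum_tz_t\,\nabla f(v,t/n)f(v',t/n).
$$
By Lemma 4, the estimators $\hat v$ and $v^{(k)}$ tend to zero a.s. They are therefore eventually stationary points of their criteria, which means that
$$
U_n(\hat v)=V_n(\hat v,\hat v),\qquad U_n(v^{(1)})=0,\qquad U_n(v^{(k)})=V_n(v^{(k)},v^{(k-1)})\quad(k\ge2). \tag{12}
$$

For any smooth $F$ on $[0,1]$, partial summation gives
$$
\Big|\frac1n\sum_tz_tF(t/n)\Big|\le\tau_n\big(\sup|F|+\sup|F'|\big).
$$
Thus $V_n$ and its derivatives up to order two are $O(\tau_n)$ on bounded sets. Moreover $V_n(0,0)=H_n\mathbf a$ and $\partial_{v'}V_n(0,0)=H_n$.

The Jacobian of $U_n$ is
$$
\frac1n\operatorname{Re}\sum_t\Big(\nabla^2g_v\,\big[2\varepsilon+g_0+(\bar g_0-\bar g_v)\big]-\nabla g_v\nabla\bar g_v^T\Big).
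$$
The first term in the square bracket contributes $o(1)$, by Lemma 3 and partial summation. The other two contribute $O(\tau_n)$ and $O(|v|)$. So the Jacobian tends to $-\Gamma$ as $n\to\infty$ and $v\to0$.

Put $d_k=v^{(k)}-\hat v$. Subtracting the first equation in (12) from the second gives
$$
d_1=(\Gamma+o(1))^{-1}\big(H_n\mathbf a+O(\tau_n|\hat v|)\big)=K_n\mathbf a+o(\tau_n). \tag{13}
$$
Subtracting it from the third gives
$$
-(\Gamma+o(1))d_k=O(\tau_n)d_k+(H_n+o(\tau_n))d_{k-1}.
$$
Hence $d_k=-(K_n+o(\tau_n))d_{k-1}$. Since $K_n=O(\tau_n)$, (3) follows by induction.

Finally, expanding the first equation in (12) about zero gives
$$
\hat v=(\Gamma+o(1))^{-1}\,\frac2n\sum_t\varepsilon(t)\,x_{nt},\qquad x_{nt}=\operatorname{Re}\big(h(t/n)e^{i\phi_{\theta^0}(t)}\big). \tag{14}
$$
By Weyl's theorem, the points $(t/n,\ \phi_{\theta^0}(t)\bmod2\pi)$ equidistribute. Hence $n^{-1}\sum_t|\lambda^Tx_{nt}|^\alpha$ converges for every $\lambda\in\mathbb R^4$, to a continuous function of $\lambda$. For stable errors this gives convergence of the characteristic functions. For $\alpha=2$ the limit is $\lambda^T\Gamma\lambda/2$, and the Lindeberg theorem applies because the $x_{nt}$ are bounded. ∎

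## Appendix B

This appendix proves (6) and Theorems 3.1 and 3.2. Throughout, $\kappa\ge2$ and $\rho=1-1/\kappa$.

**Lemma 5.** *If $\omega\notin E_\kappa\cup\mathbb Q^2$, then $S_n^*(\omega)=o(n^\rho)$.*

**Proof of Lemma 5.** If $\kappa=2$, then $\omega_2$ is rational and $\omega_1$ is irrational. Summing geometric series over residue classes gives $S_n=O(1)$.

Let $\kappa>2$, and suppose that $|S_n|\gg n^\rho$ along a subsequence. Lemma 2 gives admissible triples with $q\ll n^{2/\kappa}$ and
$$
|\gamma|+|\beta|^{1/2}\ll q^{-1}n^{-(1-2/\kappa)}\ll q^{-\kappa/2}.
$$
The middle expression tends to zero and $\omega\notin\mathbb Q^2$, so $q\to\infty$. Thus $\omega\in E_\kappa$, a contradiction. ∎

The next lemma says that the partial sums move by order $\sqrt T$ in every direction, uniformly in the linear coefficient.

**Lemma 6.** *Let $\omega_2$ be irrational. There are $c_0>0$ and arbitrarily large integers $T$ such that, for all real $\omega_1$ and all complex $\zeta$ with $|\zeta|=1$,*
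$$
\max_{m\le T}|\operatorname{Re}\zeta S_m(\omega_1,\omega_2)|\ge c_0\sqrt T.
$$

**Proof of Lemma 6.** *Case 1: $\omega_2$ is not badly approximable.* Choose reduced fractions $a/q$ with $q^2|\beta|\to0$, and put $T=\lceil2/(q|\beta|)\rceil$.

The admissible points $b/q$ are at most $2/q$ apart. As $m$ runs through the multiples of $q$, the number $\omega_1+2\beta m$ moves in steps of $2q|\beta|$. So there are an admissible $b$ and a multiple $m$ of $q$ with
$$
0\le m\le(q|\beta|)^{-1}+q,\qquad|\omega_1+2\beta m-b/q|\le2q|\beta|.
$$
Since $q$ divides $m$, we have $S_{m+j}-S_m=z_mS_j(\omega_1+2\beta m,\omega_2)$. Take $j=\lfloor s|\beta|^{-1/2}\rfloor$ with $0\le s\le1$. As $q|\beta|^{1/2}\to0$, eventually $m+j\le T$, and Lemma 1 gives
$$
S_{m+j}-S_m=\frac{z_mG}{q|\beta|^{1/2}}\Big(\int_0^s\mathrm e(\pm u^2)\,du+o(1)\Big)
$$
uniformly in $s$ and $\omega_1$. The factor in front has modulus of order $\sqrt T$. The arc $s\mapsto\int_0^s\mathrm e(\pm u^2)du$ is not contained in a line. By compactness, the length of its projection on any direction is bounded below. This proves the claim.

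*Case 2: $\omega_2$ is badly approximable.* Then so is $2\omega_2$. By Hurwitz's theorem there are $c_1>0$ and infinitely many coprime pairs $(r,q)$ for which $\eta=2\omega_2q-r$ satisfies
$$
c_1\le q|\eta|\le1/\sqrt5.
$$
Write $\zeta z_t=X_t+iY_t$. We have $z_{t+q}=z_te^{i\psi_t}$ with $\psi_t=2\pi\eta t+\text{const}$. Taking real parts,
$$
Y_t\sin\psi_t=X_t\cos\psi_t-X_{t+q},\qquad Y_t\sin\psi_{t-q}=X_{t-q}-X_t\cos\psi_{t-q}.
$$
Since $\psi_t-\psi_{t-q}=2\pi q\eta$, these combine to
$$
\sin(2\pi q\eta)\,Y_t=2X_t\cos\psi_t\cos\psi_{t-q}-X_{t+q}\cos\psi_{t-q}-X_{t-q}\cos\psi_t.
$$
The sine on the left is bounded away from zero. The coefficients on the right have variation $O(1)$ over any $q$ consecutive values of $t$. So for $q<m\le5q$, partial summation gives
$$
|S_{m+q}-S_m|\ll\max_{j\le7q}|\operatorname{Re}\zeta S_j|,
$$
with a constant depending only on $c_1$.

It remains to find an $m$ for which the left side is large. It equals $|\sum_{t=1}^qz_t\,\mathrm e(2\omega_2tm)|$. The points $2\omega_2t$, $1\le t\le q$, are separated modulo one by at least $1/q-|\eta|\ge1/(2q)$. For points $\lambda_t$ that are $d$-separated modulo one, the inequality of Montgomery and Vaughan [10] gives
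$$
\sum_m\Big|\sum_tu_t\,\mathrm e(\lambda_tm)\Big|^2\ge(L-d^{-1})\sum_t|u_t|^2,
$$
where $m$ runs over any $L$ consecutive integers. With $L=4q$, some $m\in(q,5q]$ therefore has $|S_{m+q}-S_m|^2\ge q/2$. Take $T=7q$. ∎

**Lemma 7.** *Let $\omega\in E_\kappa$, and let $P$ be a complex polynomial of degree at most two with $P(1)\ne0$. Put $L_n=\operatorname{Re}\sum_{t\le n}P(t/n)z_t$. Then there are two sequences of integers along which $n^{-\rho}L_n$ has different limits in $[-\infty,\infty]$, and along both of which $S_n^*\ll|L_n|+n^\rho$.*

**Proof of Lemma 7.** Note that $\omega_2$ is irrational.

*Case 1: either $\kappa>2$, or $\kappa=2$ and $S_n/\sqrt n$ is unbounded.* For the first sequence, let $n=q$ run through the denominators of the convergents of $\omega_2$. Then $|\beta|\le q^{-2}$, and we can choose $b$ with $|\gamma|\le1/(2q)$. By (9) and partial summation, $S_n^*\ll\sqrt n$. So along a subsequence $n^{-\rho}L_n$ has a finite limit, which is zero if $\kappa>2$.

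For the second sequence, put $N=(|\gamma|+|\beta|^{1/2})^{-1}$. There are admissible triples with
$$
N/q\to\infty,\qquad N\gg q^{\kappa/2}.
$$
For $\kappa>2$ they come from the definition of $E_\kappa$, and for $\kappa=2$ from Lemma 2. Passing to a subsequence, assume that $N\gamma\to\gamma_0$, $N^2\beta\to\beta_0$ and $G/|G|\to\zeta$. Then $|\gamma_0|+|\beta_0|^{1/2}=1$.

Put $\Lambda=N|G|/q$ and $F(u)=\zeta\,\mathrm e(\gamma_0u+\beta_0u^2)$. Since $\sqrt q=o(\Lambda)$, Lemma 1 gives $S_{\lfloor Ns\rfloor}/\Lambda\to\int_0^sF$, locally uniformly in $s\ge0$. By partial summation, for $s>0$,
$$
\frac{L_{\lfloor Ns\rfloor}}\Lambda\to\frac{\operatorname{Re}\Phi(s)}{s^2},\qquad\Phi(s)=\int_0^ss^2P(u/s)F(u)\,du.
$$

We claim that $\operatorname{Re}\Phi$ does not vanish identically. With $P(u)=p_0+p_1u+p_2u^2$, differentiation gives
$$
\Phi'''=P(1)(s^2F)''+(2p_0+p_1)(sF)'+2p_0F=\Pi F.
$$
Here $\Pi$ is a polynomial with the same leading term as $-4\pi^2P(1)s^2(\gamma_0+2\beta_0s)^2$, so it is non-zero. As $s\to\infty$, the argument of $\Pi$ converges while that of $F$ tends to $\pm\infty$. Hence $\operatorname{Re}\Phi'''\not\equiv0$, and the claim follows.

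Fix $s>0$ with $\operatorname{Re}\Phi(s)\ne0$, and let $n=\lfloor Ns\rfloor$. Then $S_n^*\ll\Lambda\ll|L_n|$, and
$$
n^{-\rho}|L_n|\gg N^{1/\kappa}/\sqrt q\gg1.
$$
When $\kappa=2$, the middle expression tends to infinity. So along a subsequence $n^{-\rho}L_n$ has a non-zero limit, which is infinite if $\kappa=2$. It differs from the first limit.

*Case 2: $\kappa=2$ and $S_n^*\ll\sqrt n$.* Now $L_n/\sqrt n$ is bounded, and it is enough to show that it does not converge. Suppose that it tends to $\ell$.

Take $T$ from Lemma 6, and put $n=JT$ for a fixed positive integer $J$. We have $S_{n+m}-S_n=z_nS_m(\omega_1+2n\omega_2,\omega_2)$. By the uniformity in Lemma 6, some $m\le T$ satisfies
$$
\big|\operatorname{Re}\big(P(1)(S_{n+m}-S_n)\big)\big|\ge c_0|P(1)|\sqrt T.
$$
On the other hand,
$$
L_n=\operatorname{Re}\Big(P(1)S_n-\frac1n\int_0^nS_{\lfloor u\rfloor}P'(u/n)\,du\Big).
$$
Replacing $n$ by $n+m$ changes the second term by $O(mS_{n+m}^*/n)=O(\sqrt{T/J})$, with a constant independent of $J$. Hence
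$$
|L_{n+m}-L_n|\ge\big(c_0|P(1)|-CJ^{-1/2}\big)\sqrt T.
$$
But $L_n/\sqrt n\to\ell$ implies $|L_{n+m}-L_n|\le(|\ell|J^{-1/2}+o(1))\sqrt T$ as $T\to\infty$. For large $J$ this is a contradiction. ∎

Lemma 5, together with Lemma 7 for $P=1$, proves (6).

**Proof of Theorem 3.1.** Take $\kappa=\alpha'$, so that $\rho=1/\alpha$. Part (a) follows from (3) and Lemma 5.

For (b), fix a coordinate $j$ and take $P=cw_j$. By (5), $P(1)\ne0$. By (3) and (4), the $j$-th coordinate of $n^{1/\alpha'}\mathbf D_n(\tilde\xi-\hat\xi)$ equals $n^{-\rho}(L_n+o(S_n^*))$ a.s. Along the two sequences of Lemma 7, it therefore tends a.s. to two different constants in $[-\infty,\infty]$.

The normalized error of the LSE converges in distribution to $Z_j$. So the normalized error of the ALSE either is not tight, or has two different translates of $Z_j$ as subsequential limits. ∎

**Proof of Theorem 3.2.** Take $\kappa=k\alpha'$. If $\omega\notin E_\kappa$, Lemma 5 gives $\tau_n^k=o(n^{-1/\alpha'})$, and (3) applies.

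Let $\omega\in E_\kappa$. By (6), $S_n^*\gg n^\rho$ along a subsequence. Replace each such $n$ by an index at which the maximum $S_n^*$ is attained. This gives a sequence tending to infinity on which
$$
|S_n|=n\tau_n,\qquad\tau_n^k\gg n^{-1/\alpha'}.
$$
The first two entries of $H_n\mathbf a$ are the real and imaginary parts of $cS_n/n$. So $|K_n\mathbf a|\gg\tau_n$ along this sequence.

Since $H_n$ is symmetric, $K_n$ is self-adjoint for the inner product $x^T\Gamma x'$. Write $|\cdot|_\Gamma$ for the associated norm. The spectral theorem and Jensen's inequality give
$$
\frac{|K_n^k\mathbf a|_\Gamma}{|\mathbf a|_\Gamma}\ge\Big(\frac{|K_n\mathbf a|_\Gamma}{|\mathbf a|_\Gamma}\Big)^k\gg\tau_n^k. \tag{15}
$$
Thus the non-random term in (3) dominates the remainder. Along a further subsequence, $n^{1/\alpha'}\mathbf D_n(\tilde\xi^{(k)}-\hat\xi)$ tends a.s. either to a non-zero constant vector or to infinity in norm. In both cases the normalized error of $\tilde\xi^{(k)}$ cannot converge in distribution to $Z$. ∎

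## Appendix C

This appendix proves Theorems 3.3 and 3.4. We use two known results.

- **Mass transference** (Beresnevich and Velani [2]). Let $0<s\le1$ and $r_i\to0$. If almost every real number lies in infinitely many of the intervals $|x-x_i|\le r_i^s$, then the set of numbers lying in infinitely many of the intervals $|x-x_i|\le r_i$ has dimension at least $s$.

- **Restricted denominators** (Harman [7, Chapter 10]; see also [8]). Let $\kappa>2$, and let $\mathcal Q\subset\mathbb N$ be infinite, with exponent of convergence $\nu=\inf\{s:\sum_{q\in\mathcal Q}q^{-s}<\infty\}$. The set of $x$ with $|x-a/q|\le q^{-\kappa}$ for infinitely many reduced fractions with $q\in\mathcal Q$ has dimension $(1+\nu)/\kappa$.

**Proof of Theorem 3.3.** (a) The stated condition is clearly necessary. If it holds, then for some $C$ there are infinitely many reduced fractions with $|\omega_2-a/q|\le Cq^{-\kappa}$. For each of these $q$, the intervals of radius $1/q$ about the admissible points $b/q$ cover the line. Mass transference with $s=2/\kappa$ gives the lower bound.

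For any $C$, all but finitely many such fractions are convergents of $\omega_2$, so their denominators grow at least geometrically. Hence $\sum q\cdot q^{-s\kappa/2}$ converges over these denominators whenever $s>2/\kappa$. The natural covering, and a countable union over $C$, give the upper bound.

(b) For $C\ge1$ put $\mathcal Q_C=\{q:\|q\omega_1\|\le Cq^{1-\kappa/2}\}$. If every $\mathcal Q_C$ is finite, the section is empty. Otherwise $\mu=\mu(\omega_1)\ge\kappa/2$. We claim that every infinite $\mathcal Q_C$ then has exponent of convergence
$$
\nu=\max\Big\{2-\frac\kappa2,\ 1-\frac\kappa{2\mu}\Big\}. \tag{16}
$$

For the upper bound we may assume that $\mu<\infty$. Fix $m>\mu$. The elements of $\mathcal Q_C\cap[Q,2Q]$ give points of the unimodular lattice $\{(q,q\omega_1-b)\}$ in the rectangle $|x_1|\le2Q$, $|x_2|\le CQ^{1-\kappa/2}$.

If the lattice points in this rectangle are not collinear, Pick's theorem bounds their number by a constant times its area, that is, by $O(Q^{2-\kappa/2})$. If they are collinear, they are the multiples $j(r,r\omega_1-r')$, $|j|\le J$, of one vector, and we may assume $r\ge1$. Since $\|r\omega_1\|\gg r^{1-m}$, we have
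$$
J\ll Q/r,\qquad J\ll Q^{1-\kappa/2}r^{m-1}.
$$
Hence $J^m\ll Q^{m-\kappa/2}$. Letting $m\downarrow\mu$ proves the upper bound in (16).

For the lower bound, suppose first that $\kappa<4$. The pigeonhole principle gives $\gg Q^{2-\kappa/2}$ integers $q\le Q$ with $\|q\omega_1\|\le Q^{1-\kappa/2}$, and these lie in $\mathcal Q_C$.

Next, if $\kappa/2<m<\mu$, there are arbitrarily large $r$ with $\|r\omega_1\|\le r^{1-m}$. Put $Q=r^{2m/\kappa}$. Every multiple $q\le Q$ of $r$ has $\|q\omega_1\|\le Qr^{-m}=Q^{1-\kappa/2}$, and there are $\gg Q^{1-\kappa/(2m)}$ such multiples. In the cases not covered by these two constructions, the corresponding term of (16) is at most zero. This proves (16).

Every point of the section satisfies $|\omega_2-a/q|\le Cq^{-\kappa}$ for some $C$ and infinitely many $q\in\mathcal Q_C$. By the natural covering, its dimension is at most $(1+\nu)/\kappa$.

Conversely, let $q\in\mathcal Q_C$ and let $b$ be an integer nearest to $q\omega_1$. Then $(4q,a,4b)$ is admissible for every $a$ coprime to $4q$. So the section contains the restricted denominator set for $\mathcal Q=4\mathcal Q_C$, whose dimension is $(1+\nu)/\kappa>0$. Substituting (16) gives the stated formula. ∎

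**Proof of Theorem 3.4.** We use the variance argument familiar from almost sure central limit theorems. Let $\omega$ be uniform on $[0,1]^2$. Fix $\lambda\in\mathbb R^4$, and put
$$
X_n=\sqrt n\,\lambda^TK_n\mathbf a=n^{-1/2}\operatorname{Re}\sum_{t\le n}c\,\lambda^Tw(t/n)z_t.
$$
By orthogonality,
$$
EX_n^2\to\frac{|c|^2}2\int_0^1|\lambda^Tw|^2\,du=\frac{|c|^2}2\,\lambda^T\Gamma^{-1}\lambda.
$$

A product $\prod_{i=1}^4z_{t_i}^{\pm1}$ has mean zero unless $\sum\pm t_i=\sum\pm t_i^2=0$. For positive integers, these equations force two signs of each kind, with the same pair of values for each sign.

Let $l\le n$ and expand $EX_l^2X_n^2$. The terms in which the two indices of $X_l^2$ are paired with each other give $EX_l^2\,EX_n^2$. There remain $O(l^2)$ terms, each of size $O(1/(ln))$. So $\operatorname{Cov}(X_l^2,X_n^2)=O(l/n)$, and $\sum_{n\le m}X_n^2/n$ has variance $O(\log m)$.

Apply Chebyshev's inequality and the Borel–Cantelli lemma along $m=\lceil\exp(j^2)\rceil$, and use monotonicity between these values. For almost every $\omega$ we obtain
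$$
\frac1{\log m}\sum_{n\le m}\frac{X_n^2}n\to\frac{|c|^2}2\,\lambda^T\Gamma^{-1}\lambda.
$$
By polarization over finitely many $\lambda$, the theorem holds with $\sqrt nK_n\mathbf a$ in place of $\delta_n$.

It remains to compare these two vectors. Almost every $\omega$ lies outside $E_3\cup\mathbb Q^2$, and then $\tau_n=o(n^{-1/3})$ by Lemma 5. Kolmogorov's convergence criterion and Kronecker's lemma give $\sum_{t\le n}\varepsilon(t)e^{i\phi_{\theta^0}(t)}=o(n^{3/4})$ a.s. By (14) and partial summation, $\hat v=o(n^{-1/4})$ a.s. Now (13) yields
$$
\delta_n=\sqrt nK_n\mathbf a+o\big(1+\sqrt n\,|K_n\mathbf a|\big)\qquad\text{a.s.}
$$
An error of this size does not change the logarithmic average. ∎
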